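# A Short Consistency Proof for Conditional Distance Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Póczos and Schneider (2012) estimate conditional distance covariance by a weighted average of products of sample distances. Their main theorem says that the estimator is weakly consistent at every truncation level. Here we give a short proof of this theorem with no additional assumptions. We show that the estimator is exactly the integral of a mixed second difference of a squared Fourier transform. Consistency then follows from the ordinary law of large numbers at fixed frequencies and bounded convergence.

## 1. Introduction

Conditional distance covariance measures the dependence that remains between two random vectors $X$ and $Y$ once a third vector $Z$ is known. A continuous $Z$ almost surely never takes a prescribed value $z_0$ in a sample, so Póczos and Schneider (2012) imitate conditioning on $Z=z_0$ by reweighting the observations with estimated density ratios. They use three different sets of weights: one for $(X,Y)$, one for $X$, and one for $Y$.

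This causes two difficulties. First, the reweighted laws of $X$ and $Y$ need not be the marginals of the reweighted law of $(X,Y)$. The usual equality between the distance form and the Fourier form of the statistic therefore fails. The original proof expands the Fourier form into twelve trigonometric sums, regroups and integrates them, and computes the limits of three remainders, each a multiple sum. Second, uniform convergence of density estimates does not control their ratios where the densities are small.

The *main contribution* of this paper is an identity that removes the first difficulty. If $\Lambda_N(t,s)$ is the integrand of the Fourier form, then the distance form is exactly the integral of
$$\Lambda_N(t,s)-\Lambda_N(t,0)-\Lambda_N(0,s)+\Lambda_N(0,0).$$
The limit of $\Lambda_N$ vanishes on both axes, so a single pointwise limit handles the main term and the remainders together. Uniform integrability settles the second difficulty. The proof needs no limit theorem for multiple sums, no uniform convergence in $(t,s)$, and no distance formula for the population quantity.

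After discussing earlier work in Section 2, we fix the definitions and hypotheses in Sections 3 and 4. The whole proof consists of Section 5 and the two short lemma proofs in the Appendix. Section 6, which the proof does not use, shows that two steps of the original argument fail as stated.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\to_p$ for convergence in probability. Summation indices run from $1$ to $N$. Limits are taken as $N\to\infty$ unless we say otherwise.

## 2. Related work

Distance covariance is due to Székely et al. (2007). So is the device of converting cosines into products $(1-\cos a)(1-\cos b)$ and discarding the odd terms. The estimator, the function $\Lambda_N$, and the theorem studied here are those of Póczos and Schneider (2012, Theorem 15). We know of no other proof of that theorem.

Consistency of the unconditional statistic has been proved through uniform convergence on compact sets (Davis et al., 2018), the strong law for V-statistics (Böttcher et al., 2018), and weak convergence with uniform integrability (Janson, 2019). Wang et al. (2015) treat a kernel-weighted conditional statistic, and Ke et al. (2024) treat weights that correct for biased sampling. All these statistics compare one empirical law with the product of its own marginals, so the first difficulty above does not arise. Huling et al. (2021, Theorem 3.1) give a Fourier formula with a marginal correction for a different statistic, which has a single normalized set of weights.

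We borrow the representation of distance covariance as a quadratic form in a signed measure from Sejdinovic et al. (2013) and, in the conditional case, Sheng and Sriperumbudur (2023). They use the fact that this measure has zero marginals, whereas Lemma 5 does not require it. Passing from pointwise to integrated convergence of empirical characteristic functions is a standard technique.

## 3. Truncated Distances

Let $c_d\doteq\pi^{(1+d)/2}/\Gamma((1+d)/2)$ and fix $\psi>0$.

**Definition 1 (Truncated distance)** *For $x\in\mathbb R^d$, put*
$$\mu_d(dt)\doteq\frac{\mathbf 1\{|t|>\psi\}}{c_d|t|^{1+d}}\,dt,\qquad H(|x|)\doteq\int(1-\cos\langle t,x\rangle)\,\mu_d(dt).$$

The dimension in $H$ is always that of the vector to which it is applied. The measure $\mu_d$ is symmetric, and it is finite because $\int_\psi^\infty r^{-2}dr<\infty$. We quote the next fact only to match our notation with the original.

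**Lemma 2 (Székely et al., 2007, Lemma 1)** *For $x\in\mathbb R^d$, $\int_{\mathbb R^d}(1-\cos\langle t,x\rangle)|t|^{-1-d}\,dt=c_d|x|$.*

Póczos and Schneider denote the part of this integral over $|t|<\psi$ by $|x|G(|x|\psi)$, and set $H(|x|)=|x|(1-G(|x|\psi)/c_d)$. By Lemma 2, this is the function in Definition 1.

## 4. Formal Problem Setup

Let $(X_n,Y_n,Z_n)$, $n\ge1$, be i.i.d. copies of a vector $(X,Y,Z)\in\mathbb R^{d_x}\times\mathbb R^{d_y}\times\mathbb R^{d_z}$ that has a density. We write $p$ for the joint and marginal densities, and $\hat p=\hat p_N$ for their estimates. The letter $U$ stands for any of $(X,Y)$, $X$, $Y$.

As in the original setting, $z_0$ is a point at which the conditional densities are defined and obey Bayes' rule: $p(z_0)>0$ and $p(u|z_0)p(z_0)=p(z_0,u)=p(z_0|u)p(u)$. The true and estimated weights are
$$R^U_n\doteq\frac{p(z_0,U_n)}{p(U_n)\,p(z_0)},\qquad W^U_n\doteq\frac{\hat p(z_0,U_n)}{\hat p(U_n)\,\hat p(z_0)}.$$
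Bayes' rule gives
$$\mathbb E\big[R^U_ne^{i\langle v,U_n\rangle}\big]=\mathbb E\big[e^{i\langle v,U\rangle}\,\big|\,Z=z_0\big]\doteq\mathcal F_U(v),\qquad\text{and in particular }\ \mathbb E R^U_n=1.\tag{1}$$

**Definition 3 (Truncated conditional distance covariance)** *With $\mu\doteq\mu_{d_x}\otimes\mu_{d_y}$, put*
$$\Lambda(t,s)\doteq|\mathcal F_{X,Y}(t,s)-\mathcal F_X(t)\mathcal F_Y(s)|^2,\qquad\mathcal V_\psi(X,Y|Z=z_0)\doteq\int\Lambda\,d\mu.$$

**Definition 4 (The Póczos–Schneider estimator)**
$$\begin{aligned}
\hat\Omega_{\psi,N}(z_0)\doteq{}&\frac1{N^2}\sum_{k,l}W^{X,Y}_kW^{X,Y}_l\,H(|X_k-X_l|)H(|Y_k-Y_l|)\\
&+\frac1{N^4}\Big[\sum_{k,l}W^X_kW^X_lH(|X_k-X_l|)\Big]\Big[\sum_{m,n}W^Y_mW^Y_nH(|Y_m-Y_n|)\Big]\\
&-\frac2{N^3}\sum_{n,k,l}W^{X,Y}_nW^X_kW^Y_l\,H(|X_n-X_k|)H(|Y_n-Y_l|).
\end{aligned}$$

We use two conditions.

* **(A1)** Each estimated density satisfies $\sup|\hat p_N-p|\to0$ almost surely.
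* **(A2)** There is a constant $\sigma^2<\infty$ with $\mathrm{Var}[W^U_n]\le\sigma^2$ for all $U$, $N$ and $n\le N$.

Both are among the hypotheses of the original theorem, which are listed in Lemma 11 of that paper. There the variance bound is imposed on the estimated weights multiplied by $\cos\langle v,U_n\rangle$ or $\sin\langle v,U_n\rangle$, for every $v$. Condition (A2) is the case $v=0$, and we do not need the remaining hypotheses. The densities need not be bounded away from zero, and $\hat p$ may depend on the sample in any measurable way.

## 5. Estimation

Define the sample versions of $\mathcal F_U$ and $\Lambda$ by
$$\hat{\mathcal F}_U(v)\doteq\frac1N\sum_nW^U_ne^{i\langle v,U_n\rangle},\qquad\Lambda_N(t,s)\doteq|\hat{\mathcal F}_{X,Y}(t,s)-\hat{\mathcal F}_X(t)\hat{\mathcal F}_Y(s)|^2.$$
For a function $f$ of $(t,s)$, let
$$\Delta f(t,s)\doteq f(t,s)-f(t,0)-f(0,s)+f(0,0).$$
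The first lemma is deterministic.

**Lemma 5 (Fourier form of the estimator)** *For arbitrary real weights, $\hat\Omega_{\psi,N}(z_0)=\int\Delta\Lambda_N\,d\mu$.*

The second lets us replace the estimated weights by the true ones.

**Lemma 6 (Convergence of the weights)** *Under (A1) and (A2), $\max_{n\le N}\mathbb E|W^U_n-R^U_n|\to0$ for each $U$.*

Both are proved in Appendix A. Together they yield the theorem.

**Theorem 7 (Weak consistency)** *Assume (A1) and (A2). For any $\epsilon,\delta,\psi>0$ there is an $N_0$ such that, for every $N>N_0$,*
$$\Pr\big(|\hat\Omega_{\psi,N}(z_0)-\mathcal V_\psi(X,Y|Z=z_0)|<\epsilon\big)\ge1-\delta.$$

**Proof** By Lemma 6, $\frac1N\sum_n|W^U_n-R^U_n|\to_p0$. The pairs $(R^U_n,U_n)$ are i.i.d. and $R_n^U\ge0$, so (1) and the law of large numbers give
$$\hat{\mathcal F}_U(v)\to_p\mathcal F_U(v)\ \text{ for each }v,\qquad\frac1N\sum_n|W^U_n|\to_p1.\tag{2}$$
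Hence $\Lambda_N\to_p\Lambda$ at every point. Since $\Lambda(t,0)=\Lambda(0,s)=0$, we have $\Delta\Lambda=\Lambda$. Thus $\Delta\Lambda_N\to_p\Lambda$ at every point too.

Let $E_N$ be the event that $\frac1N\sum_n|W^U_n|\le2$ for all three choices of $U$. By (2), $\Pr(E_N)\to1$. On $E_N$ we have $0\le\Lambda_N\le(2+2\cdot2)^2$ everywhere, and $0\le\Lambda\le4$ always. By Lemma 5 and Tonelli's theorem,
$$\mathbb E\Big[\mathbf 1_{E_N}\big|\hat\Omega_{\psi,N}(z_0)-\mathcal V_\psi(X,Y|Z=z_0)\big|\Big]\le\int\mathbb E\big[\mathbf 1_{E_N}|\Delta\Lambda_N-\Lambda|\big]\,d\mu.$$
The right side tends to zero by bounded convergence, applied first to the expectation and then to the finite measure $\mu$. Markov's inequality and $\Pr(E_N)\to1$ finish the proof. ∎

## 6. Examples to Demonstrate the Role of the Conditions

In both examples $X,Y,Z$ are independent standard normal variables. All true weights then equal $1$, and $\Lambda\equiv0$.

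### 6.1. Convergence Is Not Uniform

Lemma 11 of Póczos and Schneider (2012) asserts that $\sup_{t,s}|\Lambda_N-\Lambda|\to_p0$. This fails even for $\hat p=p$, where all its hypotheses hold. The obstruction is the familiar almost periodicity of empirical characteristic functions (Feuerverger and Mureika, 1977).

Almost surely $X_1,\dots,X_N$ are linearly independent over $\mathbb Q$. By Kronecker's theorem the curve $t\mapsto(e^{itX_n})_{n\le N}$ is dense in the torus, and the same holds for $Y$. For $N\ge2$, choose $t,s$ so that $e^{itX_n}$ is close to $e^{2\pi in/N}$ and $e^{isY_n}$ is close to $e^{-2\pi in/N}$ for every $n$. Then $\hat{\mathcal F}_{X,Y}(t,s)$ is close to $1$, while $\hat{\mathcal F}_X(t)$ and $\hat{\mathcal F}_Y(s)$ are close to $0$. Hence $\sup_{t,s}\Lambda_N\ge1$.

### 6.2. Uniformly Consistent Densities Are Not Enough

Appendix D of the original paper infers convergence of the weights from (A1) alone. In fact Theorem 7 is false without (A2), even when the true weights are constant.

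Let $X^*$ be the observation of $X$ with the largest modulus, and define $Y^*$ likewise. Take $\hat p=p$, except that the marginal densities of $X$ and $Y$ are divided by $N+1$ at $X^*$ and $Y^*$, respectively. Since $|X^*|,|Y^*|\to\infty$ almost surely, (A1) holds. Each weighted marginal is now the empirical law plus a unit mass escaping to infinity.

The function $H$ is bounded, $H(0)=0$, and $H(r)\to h\doteq\mu_1(\mathbb R)>0$ as $r\to\infty$ by the Riemann–Lebesgue lemma. Therefore $\frac1N\sum_n\big|H(|X_n-X^*|)-h\big|\to0$ almost surely, and similarly for $Y$. Put $\kappa\doteq\mathbb EH(|X_1-X_2|)$. By the law of large numbers for bounded V-statistics, the three terms of Definition 4 tend to $\kappa^2$, $(\kappa+2h)^2$ and $-2(\kappa+h)^2$. The estimator thus tends to $2h^2$, although its target is $0$.

## 7. Conclusion

Writing the Póczos–Schneider estimator as $\int\Delta\Lambda_N\,d\mu$ reduces its consistency to the convergence of weighted sample means at fixed frequencies. The original variance hypothesis is needed only at frequency zero. Like the original theorem, Theorem 7 concerns a fixed $z_0$ and a fixed $\psi>0$. We have not addressed convergence rates or the untruncated estimator.

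## Appendix A. Proofs of Lemmas

### Proof of Lemma 5

Let $\nu$ be the finitely supported signed measure obtained by placing mass $W^{X,Y}_n/N$ at each $(X_n,Y_n)$ and adding mass $-W^X_kW^Y_l/N^2$ at each $(X_k,Y_l)$. Multiplying out $\nu\otimes\nu$ gives the three terms of Definition 4:
$$\hat\Omega_{\psi,N}(z_0)=\iint H(|x-x'|)\,H(|y-y'|)\,d\nu(x,y)\,d\nu(x',y').\tag{3}$$
The Fourier transform of $\nu$ is $\hat{\mathcal F}_{X,Y}(t,s)-\hat{\mathcal F}_X(t)\hat{\mathcal F}_Y(s)$. With $a\doteq\langle t,x-x'\rangle$ and $b\doteq\langle s,y-y'\rangle$, its squared modulus is $\Lambda_N(t,s)=\iint\cos(a+b)\,d\nu\,d\nu$. Therefore
$$\begin{aligned}
\Delta\Lambda_N(t,s)&=\iint\big[\cos(a+b)-\cos a-\cos b+1\big]\,d\nu\,d\nu\\
&=\iint\big[(1-\cos a)(1-\cos b)-\sin a\sin b\big]\,d\nu\,d\nu.
\end{aligned}$$
Integrate this finite sum with respect to $\mu$. The sine term is bounded and odd in $t$, so it contributes zero. By Definition 1, the other term gives (3). ∎

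### Proof of Lemma 6

For each $N$, let $n=n(N)$ be a nonrandom index attaining the maximum, and write $A_N\doteq W^U_n$ and $B_N\doteq R^U_n$.

The law of the triple $(p(z_0,U_n),p(U_n),p(z_0))$ does not depend on $N$, and its last two entries are almost surely positive. By (A1), the estimated triple differs from it by a vector tending to zero. Slutsky's lemma and the continuous mapping theorem, applied jointly to the two triples with the map $(a,b,c)\mapsto a/(bc)$, give $A_N-B_N\to_p0$.

The law of $B_N$ is fixed, so $A_N$ is bounded in probability. So is $A_N-\mathbb EA_N$, by (A2) and Chebyshev's inequality. Their difference $\mathbb EA_N$ is therefore a bounded sequence of numbers, and $\mathbb EA_N^2\le\sigma^2+(\mathbb EA_N)^2$ is bounded too. Hence $(A_N)$ is uniformly integrable. So is $(B_N)$, whose fixed law is integrable by (1). A uniformly integrable sequence that tends to zero in probability tends to zero in $L^1$, so $\mathbb E|A_N-B_N|\to0$. ∎
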